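# Nearly optimal sketches of kernels for ordered-neighborhood graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The KONG kernels of Draief, Kutzkov, Scaman and Vojnovic compare two labeled graphs by summing a polynomial or cosine kernel of degree $p$ over the $k$-gram vectors of all node pairs. Their main theorem gives relative error $\varepsilon$ above a similarity threshold $\alpha$ with sketches whose size grows as $\alpha^{-2}\varepsilon^{-2}$. Later tensor sketches have the same worst-case dependence. For every even $p$ we obtain this guarantee, with failure probability $\delta$, from $O(\alpha^{-1}\varepsilon^{-2}\log(1/\delta))$ bits and one scale factor. Odd $p\ge3$ costs a further factor $\log(2/\alpha)$. The constants depend neither on the degree nor on the graphs. We prove a lower bound of $\Omega(\alpha^{-1}\varepsilon^{-2}\log(1/\delta))$ bits, and show that $\alpha^{-2}$ is necessary when $p=1$. On large graphs the sketches are computed in linear time, with a leading term independent of $\alpha$, $\varepsilon$ and $p$.

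## 1 Introduction

Many graphs record events such as page visits or purchases, so the edges at each node come in a natural order. The KONG framework [1] uses this order for classification. It reads the neighborhood of every node as a string, counts the $k$-grams of that string, and compares two graphs by summing a base kernel over all pairs of nodes. The strings can be exponentially long, so each graph is replaced by a short sketch.

Theorem 1 of [1] treats polynomial and cosine base kernels of degree $p$. Let $R$ bound the norms of the node vectors, with $R=1$ for the cosine kernel. Let $T_{<\alpha}$ count the node pairs whose cosine similarity, raised to the power $p$, is below $\alpha$. The theorem gives

$$|\hat K(G,H)-K(G,H)|\le \varepsilon\big(K(G,H)+\alpha R^{2p}T_{<\alpha}\big) \tag{1}$$

with probability $1-\delta$. For $M$ graphs with $n$ nodes and $m$ edges, and traversal depth $h$, it uses

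$$b_0=O\Big(\frac{\log M+\log n}{\alpha^2\varepsilon^2}\log\frac1\delta\Big)$$

real numbers per graph. The stated time is $O(mkph+npb_0\log b_0)$ and the space is $O(nb_0)$.

We determine how small a sketch with guarantee (1) can be. For every $p\ge2$ the right power of $1/\alpha$ is one.

**Related work.** The analysis in [1] rests on Count-Sketch [2] and Tensor-Sketch [3], whose corrected variance bound carries a further factor $3^p$ [3, 4]. Complex signs reduce this factor to $2^p$ [5], and the recursive sketch of Ahle et al. [6] reduces it to $O(p)$. Following the latter by a Count-Sketch gives error $\varepsilon'\sqrt{K(G,G)K(H,H)}$ from $O(\varepsilon'^{-2}\log(1/\delta))$ numbers. This is good when the self-similarities are small, but in the worst case (1) requires $\varepsilon'=\alpha\varepsilon$. The resulting $O(\alpha^{-2}\varepsilon^{-2}\log(1/\delta))$ numbers are the best bound we know from this line of work. Coordinated sampling sketches for inner products [7] have the same worst case.

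Both dependences on the threshold occur in kernel density estimation. RACE sketches use order $\alpha^{-2}\varepsilon^{-2}$ counters [8]. Uniform sampling and the hashing method of [9] keep order $\alpha^{-1}\varepsilon^{-2}$ data points, each a whole high-dimensional vector. Our sketches spend only $O(1)$ bits per sampled point, or $O(\log(2/\alpha))$ bits for odd $p$. Communication protocols have been studied for norms of matrix products [10] and for additive estimation of kernel means [11]. In our setting each graph is encoded once, without interaction.

We borrow several ideas. Products of signed sums come from [12], and randomized rounding of sketches appears in [13]. Sampling at a different rate for each level of the kernel is used in [14]. Unbiased random truncation is from [15]; see [16] for a recent multilevel method in sketching. Random rescaling of coordinates is from precision sampling [17]. Kutzkov [18] applied it to graph neighborhoods, with a cost per edge that grows as $\varepsilon^{-2}$.

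**Contributions.**

- We achieve (1) with $O(\alpha^{-1}\varepsilon^{-2}\log(1/\delta))$ bits for even $p$, and with a factor $\log(2/\alpha)$ more for odd $p\ge3$. Apart from one scale factor, the size is independent of $p,k,h,n,m$ and $M$.
- For fixed parameters and large graphs, we compute the sketch in time $O((m+n)kh\log(1/\delta))$, with an absolute constant.
- We prove that the size is optimal for even $p$, and optimal up to $\log(2/\alpha)$ for odd $p\ge3$. For $p=1$ no such saving is possible.

Two sketches are compared in time linear in their size, but not by a plain dot product. We show that this is unavoidable.

**Paper outline.** Section 2 fixes the notation and the model. Section 3 describes the algorithm, analyzes its components, and then proves the main theorem and the lower bound. Section 4 lists open questions.

## 2 Preliminaries

**Notation and problem formulation.** A graph is directed, has no parallel edges, and has node labels $\ell(v)$ and ordered neighborhoods $N_v$. Fix $k,h\ge1$ and put

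$$Z=(m+n)kh .$$

Strings are generated as in [1]. We have $s_v^0=\ell(v)$. The string $s_v^i$ is the ordered concatenation of the $s_u^{i-1}$ for $u\in N_v$, preceded by $\ell(v)$ in the Weisfeiler–Lehman variant. The string $S_v$ concatenates a fixed subset of $s_v^0,\dots,s_v^h$.

Let $x_v$ be the $k$-gram frequency vector of $S_v$. For the base kernel $(\langle x,y\rangle+c)^p$ we append a coordinate $\sqrt c$ to $x_v$. Put $\bar x_v=x_v/\|x_v\|$, or $\bar x_v=0$ if $x_v=0$. Unmarked norms are Euclidean.

**Convolutional kernels.** Let $w_v=\|x_v\|^p$ for the polynomial kernel and $w_v=\mathbf 1[x_v\ne0]$ for the cosine kernel. Then

$$K(G,H)=\sum_{u\in G,\,v\in H}w_uw_v\langle\bar x_u,\bar x_v\rangle^p .$$

With $W_G=\sum_{v\in G}w_v$, we will prove

$$|\hat K(G,H)-K(G,H)|\le\varepsilon\big(K(G,H)+\alpha W_GW_H\big). \tag{2}$$

Splitting the pairs according to whether $\langle\bar x_u,\bar x_v\rangle^p\ge\alpha$ gives $\alpha W_GW_H\le K(G,H)+\alpha R^{2p}T_{<\alpha}$. So (2) with $\varepsilon/2$ implies (1).

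**Model.** An encoder sees one graph, private coins, and randomness shared by all encoders and the decoder. We treat hash functions as ideal: they are fully random, take constant time, and are not charged to space. Real arithmetic, including roots and logarithms, takes unit time. So do uniform and normal draws and operations on one $k$-gram. Sketch length is measured in actual bits. All implied constants are absolute.

**Count-Sketch and Tensor-Sketch.** Call a random linear map $S$ *$\gamma$-good* if, for every $a$,

$$\mathbb E\|Sa\|^2=\|a\|^2,\qquad \mathbb E\|Sa\|^4\le(1+\gamma)\|a\|^4 .$$

Count-Sketch of width $r$ is $O(1/r)$-good and takes time $O(\mathrm{nnz}(a)+r)$ [2, 3]. Degree-two Tensor-Sketch $\mathbb R^r\otimes\mathbb R^r\to\mathbb R^r$ is $O(1/r)$-good on all tensors [4, proof of Lemma 2]. It takes time $O(r\log 2r)$ on a product of two vectors.

## 3 Main results

**Algorithm.** The encoder reduces a graph to a distribution on a few explicit vectors. It then describes this distribution by many short messages, which we call *atoms*. It does so in a left and a right version, with independent private coins. To estimate $K(G,H)$ we use the left version of $G$ and the right version of $H$, which also covers $G=H$.

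> **Algorithm 1: one round of the encoder**
> 1. Draw a weighted sample of nodes (Lemma 5).
> 2. Replace their vectors by explicit sparse vectors with nearly the same inner products (Lemma 6).
> 3. Encode the resulting distribution by independent atoms (Lemma 2 for even $p$, Lemma 3 for odd $p$).

The decoder averages the estimates within a round and takes the median over rounds.

**Sketching of tensors.** Both kinds of atom use a rounded form of the recursive sketch of [6].

**Lemma 1.** *For $q,r\ge1$ there is a randomized map $z_r$ from tensors of order $q$ to $\mathbb R^r$ with the following properties. If $z_r(a)$ and $z_r(a')$ use the same shared randomness and independent private coins, then $X=\langle z_r(a),z_r(a')\rangle$ satisfies*

$$\mathbb EX=\langle a,a'\rangle,\qquad \operatorname{Var}X\le C(1+\|a\|^2)(1+\|a'\|^2)/r$$

*for an absolute constant $C$. The expected length of $z_r(a)$ is $O(r(1+\|a\|))$ bits. If $a$ is a linear combination of tensors $x^{\otimes q}$, the time per term is $O(q\,\mathrm{nnz}(x)+q^2r\log(2qr))$.*

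**Proof:** If $S$ is $\gamma$-good, so is $S\otimes I$. Indeed $\|(S\otimes I)a\|^2=\sum_i\|Sa_i\|^2$ over the slices $a_i$, and the triangle inequality in $L^2$ applies. Under independent composition the factors $1+\gamma$ multiply.

Apply an independent Count-Sketch of width $qr$ to each mode. Merge the modes one at a time by $q-1$ Tensor-Sketches of that width, and finish with a Count-Sketch of width $r$. This shared map $\Pi$ is $O(1/r)$-good and has the stated running time. Polarization for unit vectors, followed by scaling, shows that $\langle\Pi a,\Pi a'\rangle$ has mean $\langle a,a'\rangle$ and variance $O(\|a\|^2\|a'\|^2/r)$.

To obtain $z_r(a)$, privately round each coordinate of $\Pi a$, independently and without bias, to an adjacent multiple of $r^{-1/2}$. Given $\Pi$, this preserves the mean of the inner product and adds variance at most

$$\frac{\|\Pi a\|^2+\|\Pi a'\|^2}{4r}+\frac1{16r}.$$

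Writing each multiple as a sign and a unary number takes at most $3r+\sqrt r\|\Pi a\|_1\le3r+r\|\Pi a\|$ bits. $\square$

**Sketching of distributions.** Let $P$ and $Q$ be distributions on nonnegative vectors of norm at most one, and put

$$\mu=\mu(P,Q)=\mathbb E_{x\sim P,\,y\sim Q}\langle x,y\rangle^p .$$

A left atom is computed from samples of $P$ and a right atom from samples of $Q$. The decoder turns the two into a number $Y$.

For even $p$ the base kernel is a square. It is enough to sketch its square root to accuracy $\sqrt\alpha$.

**Lemma 2.** *For even $p$ there are atoms of expected length $O(1/\alpha)$ bits, using $\lceil1/\alpha\rceil$ samples, with $\mathbb EY=\mu$ and $\mathbb EY^2=O((\mu+\alpha)^2)$.*

**Proof:** Let $q=p/2$ and $r=\lceil1/\alpha\rceil$. With independent samples $x_i\sim P$, $y_j\sim Q$ and private random signs $\sigma_i,\sigma'_j$, put

$$a=r^{-1/2}\sum_{i=1}^r\sigma_ix_i^{\otimes q},\qquad a'=r^{-1/2}\sum_{j=1}^r\sigma'_jy_j^{\otimes q}.$$

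Let $z,z'$ be independent copies of $z_r$. The atoms are $(z(a),z'(a))$ and $(z(a'),z'(a'))$, and

$$Y=\langle z(a),z(a')\rangle\,\langle z'(a),z'(a')\rangle .$$

Given $a,a'$, the mean of $Y$ is $\langle a,a'\rangle^2$. Averaging over the signs gives $\bar\mu=r^{-2}\sum_{i,j}\langle x_i,y_j\rangle^p$, whose mean is $\mu$.

For any vectors $v_i$,

$$\mathbb E\Big\|\sum_i\sigma_iv_i\Big\|^4=\Big(\sum_i\|v_i\|^2\Big)^2+2\sum_{i\ne j}\langle v_i,v_j\rangle^2\le3\Big(\sum_i\|v_i\|^2\Big)^2 .$$

Hence $\mathbb E\|a\|^4\le3$ and $\mathbb E\|a'\|^4\le 3$, which gives the length bound. Applying the inequality first to $\sigma$ and then to $\sigma'$ gives $\mathbb E\langle a,a'\rangle^4\le9\,\mathbb E\bar\mu^2$.

In the expansion of $\bar\mu^2$, at most a fraction $2/r$ of the terms repeat a sample, and each of these has mean at most $\mu$. The other terms have mean $\mu^2$. By Lemma 1,

$$\mathbb EY^2\le2\,\mathbb E\langle a,a'\rangle^4+\frac{2C^2}{r^2}\,\mathbb E(1+\|a\|^2)^2\,\mathbb E(1+\|a'\|^2)^2\le18\Big(\mu^2+\frac{2\mu}r\Big)+\frac{72C^2}{r^2}.\qquad\square$$

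For odd $p$ we use one sample per atom and a random precision. A small inner product needs high precision. It also contributes little to $\mu$, so high precision is needed only rarely.

**Lemma 3.** *For $p\ge3$ there are atoms of expected length $O(\log(2/\alpha))$ bits, using one sample, with $\mathbb EY=\mu$ and $\mathbb EY^2=O(\mu+\alpha)$.*

**Proof:** Put $q=\max(1,\lfloor p/4\rfloor)$ and $L=\lfloor p/q\rfloor$, and write $p=q_1+\dots+q_L$ with integers $q_l\ge q$. If $p\le7$ then $L=p$. Otherwise $L\in\{4,5\}$ and $p/q<L+1$. In both cases

$$L\le7,\qquad 2L-3\ge p/q\ge3. \tag{3}$$

Let $J=\lceil\log_8(1/\alpha)\rceil$. Condition on the samples $x,y$, and put $\rho=\langle x,y\rangle$ and $\sigma=\rho^q$. For each level $j=0,\dots,J$ define two quantities, using fresh sketches throughout.

- The *value* $Y_j$ is the product over $l$ of the estimates of $\langle x^{\otimes q_l},y^{\otimes q_l}\rangle$ from Lemma 1 with width $4^j$. Thus $\mathbb EY_j=\rho^p$ and $\mathbb EY_j^2\le(\sigma^2+4C\,4^{-j})^L$.
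- The *test* $\hat\sigma_j$ is the median of $O(\log(2/\alpha))$ estimates of $\langle x^{\otimes q},y^{\otimes q}\rangle$ with width $O(4^j)$.

By Chebyshev's inequality and a Chernoff bound, we can choose the constants so that the event

$$\mathcal E=\{|\hat\sigma_j-\sigma|\le2^{-j}\text{ for all }j\le J\}$$

has probability at least $1-\alpha^2$. Say that level $j$ *passes* if $\hat\sigma_j\ge2\cdot2^{-j}$. Let $j^*$ be the first level that passes, or $J$ if none does.

Draw an independent shared cutoff $\Lambda\in\{0,\dots,J\}$ with $\Pr[\Lambda\ge j]=8^{-j}$. An atom stores the sketches of levels $0,\dots,\Lambda$. Its expected length is $\sum_j8^{-j}O(4^j\log(2/\alpha))=O(\log(2/\alpha))$. The stored levels determine whether $j^*\le\Lambda$, and if so they determine $j^*$. The decoder outputs

$$Y=8^{j^*}\,Y_{j^*}\,\mathbf 1[j^*\le\Lambda].$$

The tests, the values and the cutoff are independent. Given the tests, $Y$ therefore has mean $\rho^p$ and second moment at most

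$$8^{j^*}\big(\sigma^2+4C\,4^{-j^*}\big)^L. \tag{4}$$

On $\mathcal E$ we have $\sigma\le6\cdot2^{-j^*}$, because either $j^*=0$ or level $j^*-1$ did not pass. So (4) is $O(2^{-(2L-3)j^*})$. If level $j^*$ passes, then $2^{-j^*}\le\sigma$, and by (3) this is $O(\rho^p)$. Otherwise $j^*=J$, and by (3) it is $O(8^{-J})=O(\alpha)$.

Outside $\mathcal E$, (4) is $O(8^J)=O(1/\alpha)$, which contributes $O(\alpha)$ in expectation. Averaging over $x,y$ finishes the proof. $\square$

**Access to the $k$-gram vectors.** Writing down one $x_v$ may cost a full traversal. The next three lemmas show that a constant number of traversals per round is enough. The first builds on the prefix and suffix technique of [1, Lemmas 1 and 2].

**Lemma 4.** *The vectors $x_v$ of a graph use at most $d=O(Z)$ coordinates in total. Let $\xi$ be a vector whose entries can be evaluated in constant time.*

*(a) All the numbers $\langle x_v,\xi\rangle$ can be computed in time $O(Z)$ and space $O(nkh)$.*

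*(b) Suppose $\xi>0$, and we are given $D$ requests, each naming a node $v$ with $x_v\ne0$. In time $O(Z+hD)$ and space $O(nkh+D)$ we can answer each with an independent coordinate $t$, drawn with probability $x_{v,t}\xi_t/\langle x_v,\xi\rangle$.*

*(c) Any one $x_v$ can be computed in time and space $O(Z)$.*

**Proof:** Form a directed acyclic multigraph with a gate for each string $s_v^i$ and $S_v$, and a sink for each $k$-gram. A gate has an arc to each of its parts. It also has one arc for each $k$-gram occurrence that crosses a boundary between parts, and there are at most $k-1$ of these per boundary. If $k=1$, the gate $s_v^0$ has an arc to $\ell(v)$. If $c>0$, each $S_v$ has an arc of weight $\sqrt c$ to an extra sink. All other arcs have weight one.

There are $O(Z)$ arcs, the depth is $O(h)$, and $x_{v,t}$ is the total weight of the paths from $S_v$ to $t$. We store only the first and last $k-1$ letters of each string, or all of a shorter string. From these we regenerate the $O(k(n+h))$ arcs of a gate when we process it.

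For (a), give sink $t$ the value $\xi_t$ and take weighted sums upwards. For (b), then process the gates downwards. At each gate build an alias table [19] for its arcs, with probabilities proportional to arc weight times the value of the head. Forward every waiting request along an independently drawn arc. The probabilities along a path telescope to give the stated law. For (c), propagate path weights downwards from $S_v$. $\square$

**Sampling of nodes.** For the polynomial kernel the weights $w_v$ are not known. One Gaussian projection is an adequate substitute.

**Lemma 5.** *Let $W_G>0$, $\eta\in(0,1)$ and $s=\lceil p^{p/2}\eta^{-p-2}\rceil$. In time $O(Z+s)$ and space $O(nkh+s)$ we can draw nodes $v_1,\dots,v_s$ with nonzero vectors, and coefficients $\gamma_i>0$, such that the weights $\omega_i=\gamma_iw_{v_i}$ satisfy*

$$\mathbb E\Big|\sum_i\omega_iF(v_i)-\sum_vw_vF(v)\Big|\le3\eta W_G$$

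*for every fixed function $F$ from the nodes to $[0,1]$.*

**Proof:** For the cosine kernel, find the nonzero vectors by Lemma 4(a) with $\xi=\mathbf 1$. Sample among them uniformly and put $\gamma_i=W_G/s$. The estimate is unbiased, with standard deviation at most $W_G/\sqrt s$.

For the polynomial kernel take a private standard Gaussian vector $\xi$ and compute $\hat w_v=|\langle x_v,\xi\rangle|^p$. Then $\hat w_v=w_v|\chi_v|^p$, where each $\chi_v$ is standard normal. So $\hat W=\sum_v\hat w_v$ has mean at most $p^{p/2}W_G$. Draw the $v_i$ independently from $\hat w/\hat W$, and put $\gamma_i=\hat W/(s\hat w_{v_i})$.

Call $v$ bad if $|\chi_v|<\eta$, which has probability at most $\eta$. Given $\xi$, the estimate is unbiased separately on the bad nodes and on the others. The bad nodes therefore contribute expected error at most $2\eta W_G$. The others contribute conditional variance at most

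$$\frac1s\sum_{v\text{ not bad}}\frac{w_v^2\hat W}{\hat w_v}\le\frac{\eta^{-p}W_G\hat W}s ,$$

whose mean is at most $\eta^2W_G^2$. $\square$

**Sparsification of node vectors.** We recover a coordinated sample of each vector from a number of random $k$-grams that grows like $\sqrt Z\log Z$. Norms are raised to the power $p$, so we let them grow only by a factor $1+O(1/p)$.

**Lemma 6.** *Let $p\ge2$ and $\eta\le c_0/p$ for a small absolute constant $c_0$. Let $u_1,\dots,u_s\in G$ and $v_1,\dots,v_s\in H$ have nonzero vectors. The two encoders can separately compute nonnegative vectors $\tilde f_i$ and $\tilde g_{i'}$, and estimates of the $2s$ norms $\|x_{u_i}\|,\|x_{v_{i'}}\|$, such that the following holds with probability $1-O(\eta)$. The norm estimates are within a factor $1\pm\eta$, and for all $i,i'$,*

$$\|\tilde f_i\|,\ \|\tilde g_{i'}\|\le1+3/p,\qquad \langle\tilde f_i,\tilde g_{i'}\rangle=\langle\bar x_{u_i},\bar x_{v_{i'}}\rangle\pm O(\eta).$$

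*For some $D=(s/\eta^p)^{O(1)}\sqrt Z\log 2Z$, each vector has $O(pD)$ nonzero entries, the time is $O(Z+(h+p)sD)$, and the space is $O(nkh+psD)$.*

**Proof:** *Step 1: splitting by magnitude.* Let $\Delta(z)=\max(0,1-|z|)$ and

$$\varphi(z)=\sum_{i=1}^p\Delta(z-i),\qquad\psi(z)=\sum_{i=-1}^{p+2}\Delta(z-i).$$

Both functions are 1-Lipschitz with values in $[0,1]$. Their integer translates sum to $p$ and $p+4$, respectively. The function $\varphi$ vanishes outside $[0,p+1]$. The function $\psi$ equals one on $[-1,p+2]$ and vanishes outside $[-2,p+3]$.

For a nonnegative vector $x$ write $x_t=\eta^{\lambda_t}$, and for $j\in\mathbb Z$ put

$$f(x)_{t,j}=\frac{x_t\,\varphi(\lambda_t-j)}{\sqrt p},\qquad g(x)_{t,j}=\frac{x_t\,\psi(\lambda_t-j)}{\sqrt p}.$$

Rows with $x_t=0$ are zero. For unit vectors $x,y$ we have $\|f(x)\|^2\le1$ and $\|g(y)\|^2\le1+4/p$.

Row $t$ contributes between $0$ and $x_ty_t$ to $\langle f(x),g(y)\rangle$. It contributes exactly $x_ty_t$ if the exponents of $x_t$ and $y_t$ differ by at most one. Otherwise $x_ty_t\le\eta(x_t^2+y_t^2)$. Hence

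$$|\langle f(x),g(y)\rangle-\langle x,y\rangle|\le2\eta .$$

*Step 2: coordinated subsampling.* Let $N=s^2\eta^{-3}$ and $\pi_j=\min(1,N\eta^{2j-4})$. Let the $U_t$ be shared, independent and uniform on $(0,1)$. Define $\hat f(x)$ and $\hat g(x)$ by multiplying entry $(t,j)$ by $\mathbf 1[U_t\le\pi_j]/\sqrt{\pi_j}$. This preserves inner products in expectation.

A nonzero entry $(t,j)$ satisfies

$$\eta^{j+p+3}\le x_t\le\eta^{j-2}. \tag{5}$$

Consider one of the $s^2$ inner products $\langle\hat f(\bar x_{u_i}),\hat g(\bar x_{v_{i'}})\rangle$, or one of the $2s$ squared norms. Only columns with $\pi_j<1$ are random. By (5), their contribution from one row lies between $0$ and $(p+4)/(pN)\le3/N$. The rows are independent, and their total mean is at most $3$. So the variance is at most $9/N$. By Chebyshev's inequality, all these quantities are within $\eta$ of their means with probability $1-27\eta$.

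*Step 3: finding the surviving entries.* Fix one of the nodes $v$ and let $x=\bar x_v$. Put

$$\eta'=\eta^2/s,\qquad\theta=\eta^{p+5}/\sqrt N,\qquad D=\Big\lceil C'\frac{s\sqrt d}{\eta\,\theta\,\eta'^2}\log\frac{sd}\eta\Big\rceil$$

for a large constant $C'$. Each event below fails with probability $O(\eta/s)$.

We first estimate the norm by counting collisions, as in [20]. Draw $D$ coordinates from $e=x_v/\|x_v\|_1$ by Lemma 4(b). The fraction of colliding pairs has mean $\|e\|^2\ge1/d$ and variance at most $4\|e\|^3/D+4\|e\|^2/D^2$. Its relative variance is thus $O(\sqrt d/D)$. Since $\|x_v\|_1$ is known, Chebyshev's inequality gives $\|x_v\|$ within a factor $1\pm\eta'$.

Next put $\xi_t=U_t^{-1/2}$ and $\zeta_t=x_t\xi_t$. By (5) and the definition of $\pi_j$, row $t$ of $\hat f(x)$ and $\hat g(x)$ vanishes unless $x_t\xi_t\ge\theta$. This is true for every nonnegative vector $x$, whatever its norm.

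We have $\mathbb E\|\zeta\|_1=2\|x\|_1\le2\sqrt d$, so by Markov's inequality $\|\zeta\|_1\le2s\sqrt d/\eta$. Draw $D$ coordinates from $\zeta/\|\zeta\|_1$ by Lemma 4(b), and let $\hat\zeta_t$ be $\|\zeta\|_1$ times the observed frequency of $t$. A Chernoff bound and a union bound give

$$|\hat\zeta_t-\zeta_t|\le\eta'\max(\zeta_t,\theta/4)\quad\text{for all }t.$$

The encoder knows $\|\zeta\|_1=\langle x_v,\xi\rangle/\|x_v\|$ up to the error in the norm. It therefore obtains a vector $\tilde x$ with at most $D$ nonzero entries and $\tilde x_t=(1\pm2\eta')\hat\zeta_t/\xi_t$. It outputs $\hat f(\tilde x)$ on the left and $\hat g(\tilde x)$ on the right.

If $\zeta_t<\theta/4$, then row $t$ vanishes for both $x$ and $\tilde x$. Otherwise $\tilde x_t=(1\pm4\eta')x_t$, and the exponent $\lambda_t$ changes by $O(\eta')\le1$. The Lipschitz property gives

$$\|\hat f(\tilde x)-\hat f(x)\|^2\le O(\eta'^2)\sum_t\ \sum_{j:\,-3\le\lambda_t-j\le p+4}\frac{x_t^2\,\mathbf 1[U_t\le\pi_j]}{p\,\pi_j},$$

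and the same holds for $\hat g$. The double sum has mean at most $(p+8)/p\le5$, so by Markov's inequality it is at most $s/\eta$. The output is then within distance $O(\eta)$ of the vector from Step 2.

A union bound over the $2s$ nodes gives the claim on inner products. The norms are at most $\sqrt{1+4/p+\eta}+O(\eta)\le1+3/p$. Each encoder makes all its draws in two calls to Lemma 4(b), which gives the time and space. $\square$

We can now prove the main result.

**Theorem 1.** *Let $K$ be the convolutional kernel with polynomial or cosine base kernel of integer degree $p\ge2$. Let $\alpha,\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$, and put*

$$b=\frac{\log(1/\delta)}{\alpha\varepsilon^2}\quad(p\text{ even}),\qquad b=\frac{\log(2/\alpha)\log(1/\delta)}{\alpha\varepsilon^2}\quad(p\text{ odd}).$$

*Every graph has a sketch consisting of $O(b)$ bits and one floating-point number with an $O(\log(2/\varepsilon))$-bit mantissa. For any two graphs, the sketches give in time $O(b)$ an estimate that satisfies (2) with probability at least $1-\delta$. The same holds for (1).*

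*Such sketches can be computed with either of the following costs, where $Z=(m+n)kh$ and $\Gamma=(p/(\alpha\varepsilon))^{O(p)}$.*

*(i) Time $O\big((Z+\Gamma h\sqrt Z\log 2Z)\log\frac1\delta\big)$ and space $O(nkh+\Gamma\sqrt Z\log 2Z+b)$.*

*(ii) Time $O\big(pZ(b+p\log 2n\log\frac1\delta)+p^2b\,\alpha^{-1}\log\frac p\alpha\big)$ and space $O(Z+p/\alpha+b)$.*

**Proof:** A graph with $W_G=0$ is recognized by Lemma 4(a) and gets scale factor zero. Otherwise let $\kappa=K(G,H)/(W_GW_H)\in[0,1]$.

We begin with (i). Put $\eta=c_1\alpha\varepsilon/p$ for a small absolute constant $c_1$, and consider one round.

Lemma 5 gives nodes and weights $(u_i,\omega_i)$ in $G$ and $(v_j,\omega'_j)$ in $H$. Let

$$K_1=\sum_{i,j}\omega_i\omega'_j\langle\bar x_{u_i},\bar x_{v_j}\rangle^p .$$

Apply Lemma 5 to $G$ with $F(u)=W_H^{-1}\sum_vw_v\langle\bar x_u,\bar x_v\rangle^p$. Then condition on the sample from $G$ and apply it to $H$ with $F(v)=\sum_i\omega_i\langle\bar x_{u_i},\bar x_v\rangle^p/\sum_i\omega_i$. Also apply it to both graphs with $F=1$. By Markov's inequality, with probability $0.98$,

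$$K_1=(\kappa\pm O(\eta))W_GW_H,\qquad\sum_i\omega_i=(1\pm O(\eta))W_G,\qquad\sum_j\omega'_j=(1\pm O(\eta))W_H .$$

Now apply Lemma 6, which succeeds with probability $0.98$. Its norm estimates give weights $\tilde\omega_i=(1\pm O(p\eta))\omega_i$, and likewise $\tilde\omega'_j$. Put $\beta=1+3/p$, so that $\beta^{2p}\le e^6$. Let $P$ choose $\tilde f_i/\beta$ with probability proportional to $\tilde\omega_i$. Let $Q$ choose $\tilde g_j/\beta$ with probability proportional to $\tilde\omega'_j$. Both are distributions on nonnegative vectors of norm at most one. An error $O(\eta)$ in an inner product changes its $p$-th power by $O(p\eta)$, so

$$\beta^{2p}\mu(P,Q)=\kappa\pm O(p\eta),\qquad\sum_i\tilde\omega_i=(1\pm O(p\eta))W_G. \tag{6}$$

Average $O(\varepsilon^{-2})$ independent atoms from Lemma 2 if $p$ is even, and $O(\alpha^{-1}\varepsilon^{-2})$ from Lemma 3 if $p$ is odd. With large enough constants, the average $\bar Y$ has mean $\mu$ and variance at most $c_1^2\varepsilon^2(\mu+\alpha)^2$. By Chebyshev's inequality and (6), for small $c_1$, with probability $0.98$,

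$$|\beta^{2p}\bar Y-\kappa|\le\tfrac\varepsilon4(\kappa+\alpha). \tag{7}$$

Let $b_1=b/\log(1/\delta)$. The atoms of a round have expected length $O(b_1)$. If the vectors have at most $\nu$ nonzero entries, Lemma 1 bounds the expected time for computing the atoms by

$$O\big(pb_1(\nu+p\,\alpha^{-1}\log(p/\alpha))\big). \tag{8}$$

We abandon a round if a vector has norm above $\beta$, or if the length or time exceeds a large constant multiple of these bounds. An abandoned round reports zero. By Markov's inequality, a round is completed and satisfies (7) with probability at least $0.9$. Also, for each graph, its left total $\sum_i\tilde\omega_i$ is within a factor $1\pm\varepsilon/20$ of its weight $W$ with probability at least $0.9$.

Run $O(\log(1/\delta))$ independent rounds. The scale factor $\tilde W_G$ is the median of the left totals of $G$, rounded to $O(\log(2/\varepsilon))$ significant bits. The decoder takes the median $\hat\kappa$ of the numbers $\beta^{2p}\bar Y$ and outputs $\hat K=\tilde W_G\tilde W_H\hat\kappa$. With probability $1-\delta$, both scale factors are within $1\pm\varepsilon/10$ and $|\hat\kappa-\kappa|\le\frac\varepsilon4(\kappa+\alpha)$. This gives (2), and halving $\varepsilon$ gives (1).

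Since $s=\eta^{-O(p)}$, the quantities $sD$ and $\nu$ are at most $\Gamma\sqrt Z\log 2Z$. Lemmas 5 and 6 and bound (8) give the costs in (i).

For (ii), let $P$ be the law of $\bar x_v$ when $v$ has probability $w_v/W_G$, define $Q$ likewise, and take $\beta=1$. Then $\mu=\kappa$. We compute each sample exactly by Lemma 4(c). For the cosine kernel $W_G$ is known, and the nonzero nodes are sampled uniformly.

For the polynomial kernel, apply Lemma 4(a) to $O(p^2\log 2n)$ Gaussian vectors. By the Johnson–Lindenstrauss lemma with distortion $\Theta(1/p)$, this yields numbers $\hat w_v\in[w_v,2w_v]$ for all $v$ with probability $0.99$. Propose $v$ with probability proportional to $\hat w_v$, compute $x_v$, and accept with probability $w_v/\hat w_v$. Accepted samples have law $P$. The acceptance rate is $W_G/\sum_v\hat w_v\ge1/2$, so $O(\varepsilon^{-2})$ further proposals estimate $W_G$ within $1\pm\varepsilon/20$ with probability $0.99$.

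A round needs $O(b_1)$ samples, which are processed one at a time. The rest of the argument is unchanged, and (8) with $\nu=O(Z)$ gives (ii). $\square$

To cover all pairs among $M$ graphs, replace $\delta$ by $\delta/M^2$. Variant (i) is meant for large graphs, since $\Gamma$ is large. Variant (ii) is polynomial in all parameters. Neither has the factor $n\alpha^{-2}\varepsilon^{-2}$ that appears in the time and space bounds of [1].

**Lower bounds.** The next theorem allows any encoder and decoder, with unlimited time. The dependence $\varepsilon^{-2}\log(1/\delta)$ is known for estimating a single distance [21]. We show that it multiplies with the dependence on $\alpha$.

**Theorem 2.** *Let $\alpha\in(0,1]$, $0<\varepsilon\le1/200$ and $0<\delta\le1/3$. Suppose a sketch satisfies (1), or (2), with probability $1-\delta$ for every pair of graphs, with $k=h=1$ and $S_v=s_v^1$.*

*For $p\ge2$ and the cosine or homogeneous polynomial kernel, it has $\Omega(\alpha^{-1}\varepsilon^{-2}\log(1/\delta))$ bits. For $p=1$ and the cosine kernel, it has $\Omega(\alpha^{-2}\varepsilon^{-2}\log(1/\delta))$ bits. Both bounds hold even if the decoder is given $W_G$ and $W_H$.*

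**Proof:** Taking the median of a constant number of copies, we may assume $\delta\le10^{-3}$. Let $t\ge1$ be the largest integer with $24^{-t}>32\delta$. Let $g=\lfloor(200\varepsilon)^{-2}\rfloor$ and $N=8tg$, so that $N=\Theta(\varepsilon^{-2}\log(1/\delta))$.

First let $p\ge2$ and $B=\lceil1/\alpha\rceil$. The alphabet has $B$ disjoint blocks, each consisting of $N$ pairs of labels and $pN$ further labels. For $y\in\{0,1\}^N$, let $A(j,y)$ contain the $pN$ further labels of block $j$, and from its $i$-th pair the label chosen by $y_i$.

Every graph has two sides, each with one node for every label. Edges go to the opposite side, so a neighborhood is specified by a set of labels. We use two families.

- For $a=(a^1,\dots,a^B)\in\{0,1\}^{BN}$, every node of $G_a$ in block $j$ has neighborhood $A(j,a^j)$.
- For a *query* $(j,y)$, every node of $H_{j,y}$ has neighborhood $A(j,y)$.

All node vectors have the same norm. Thus $W$ is the same for all these graphs, and (1), with $R$ the common norm or $R=1$ for the cosine kernel, implies (2). Writing $\operatorname{dist}$ for Hamming distance,

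$$\frac{K(G_a,H_{j,y})}{W^2}=\frac1B\,F\Big(\frac{\operatorname{dist}(a^j,y)}N\Big),\qquad F(z)=\Big(1-\frac z{p+1}\Big)^p .$$

A correct answer determines this value of $F$ to within $\varepsilon(1+B\alpha)\le3\varepsilon$. On $[0,1]$ we have $|F'|\ge(p/(p+1))^p\ge1/e$. So one answer cannot be correct for both $a$ and $a'$ if

$$|\operatorname{dist}(a^j,y)-\operatorname{dist}(a'^j,y)|\ge17\varepsilon N. \tag{9}$$

By the greedy construction and Hoeffding's inequality, there is a code $\mathcal C\subseteq\{0,1\}^{BN}$ with distance at least $BN/4$ and size at least $e^{BN/8}$. Two distinct codewords differ in at least $N/8=tg$ positions in at least an eighth of the blocks.

Fix such a block and take $y$ uniform. The difference in (9) is a sum of at least $tg$ independent random signs. Split them into $t$ groups of size at least $g$. By the Paley–Zygmund inequality and symmetry, each group has sum at least $\sqrt{g/2}$ with probability at least $1/24$. If all groups do, the difference is at least $N/(8\sqrt{2g})\ge17\varepsilon N$. So (9) holds for a fraction at least $24^{-t}/8>4\delta$ of the queries.

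Fix all random coins so that the average error over codewords and queries is at most $\delta$. At least half of the codewords then get a wrong answer on at most a fraction $2\delta$ of the queries. No two of these can have the same sketch, because they would get common correct answers on a fraction $1-4\delta$ of the queries. The sketch therefore has at least $\log_2(|\mathcal C|/2)=\Omega(BN)$ bits.

For $p=1$ take $B=\lceil\alpha^{-2}\rceil$, and give every node of $G_a$ the neighborhood $\bigcup_jA(j,a^j)$. The normalized cosine kernel is now $F(\operatorname{dist}(a^j,y)/N)/\sqrt B$. Since $\alpha\sqrt B\le2$, a correct answer again determines $F$ to within $3\varepsilon$, and the same argument applies. $\square$

Explicit feature vectors cannot have dimension as small as the size in Theorem 1. Take $M$ graphs on disjoint alphabets, where all nodes within a graph have the same nonzero vector. Suppose the dot products of their feature vectors satisfy (2) for all pairs, for the cosine kernel with $\varepsilon\le1/4$. The normalized Gram matrix $A$ has diagonal entries in $[1/2,3/2]$ and other entries of absolute value at most $\alpha\varepsilon$. The standard bound $\operatorname{rank}A\ge(\operatorname{tr}A)^2/\|A\|_F^2$ shows that the dimension is $\Omega(\min\{M,\alpha^{-2}\varepsilon^{-2}\})$.

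## 4 Conclusions

Apart from a scale factor, the guarantee of [1] needs $\Theta(\alpha^{-1}\varepsilon^{-2}\log(1/\delta))$ bits per graph for every even degree, and at most a factor $\log(2/\alpha)$ more for every odd degree above one. On large graphs such sketches can be computed in linear time.

We do not know whether the logarithm is needed for odd degrees. It is also open whether $\Gamma$ in Theorem 1(i) can be made polynomial in $p$ at the same sketch size. Our results are theoretical, and we have not evaluated the sketches on classification tasks.

## References

[1] M. Draief, K. Kutzkov, K. Scaman, M. Vojnovic. KONG: Kernels for ordered-neighborhood graphs. arXiv:1805.10014, 2018.

[2] M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. ICALP 2002.

[3] N. Pham, R. Pagh. Tensor Sketch: Fast and scalable polynomial kernel approximation. arXiv:2505.08146, 2025. Preliminary version in KDD 2013.

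[4] H. Avron, H. Nguyen, D. Woodruff. Subspace embeddings for the polynomial kernel. NIPS 2014.

[5] A. Sharma, M. A. Khan, R. Pratap, K. Kang. Improving TensorSketch using complex random variables. arXiv:2608.10523, 2026.

[6] T. Ahle, M. Kapralov, J. Knudsen, R. Pagh, A. Velingker, D. Woodruff, A. Zandieh. Oblivious sketching of high-degree polynomial kernels. SODA 2020.

[7] M. Daliri, J. Freire, C. Musco, A. Santos, H. Zhang. Sampling methods for inner product sketching. arXiv:2309.16157, 2023.

[8] B. Coleman, A. Shrivastava. Sub-linear RACE sketches for approximate kernel density estimation on streaming data. arXiv:1912.02283, 2019.

[9] A. Backurs, P. Indyk, T. Wagner. Space and time efficient kernel density estimation in high dimensions. NeurIPS 2019.

[10] D. Woodruff, Q. Zhang. Distributed statistical estimation of matrix products with applications. arXiv:1807.00878, 2018.

[11] P. Gopalan, R. Meka, P. Raghavendra, M. Singhal, A. Wigderson. The communication complexity of distributed estimation. arXiv:2511.21015, 2025.

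[12] P. Indyk, A. McGregor. Declaring independence via the sketching of sketches. SODA 2008.

[13] N. Alon, B. Klartag. Optimal compression of approximate inner products and dimension reduction. FOCS 2017.

[14] M. Charikar, M. Kapralov, N. Nouri, P. Siminelakis. Kernel density estimation through density constrained near neighbor search. FOCS 2020.

[15] C.-H. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. Operations Research 63, 2015.

[16] D. Woodruff, S. Xie, S. Zhou. Tight bounds for distributed norm estimation. arXiv:2612.02270, 2026.

[17] A. Andoni, R. Krauthgamer, K. Onak. Streaming algorithms via precision sampling. FOCS 2011.

[18] K. Kutzkov. COLOGNE: Coordinated local graph neighborhood sampling. arXiv:2102.04770, 2021.

[19] M. Vose. A linear algorithm for generating random numbers with a given distribution. IEEE Transactions on Software Engineering 17, 1991.

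[20] O. Goldreich, D. Ron. On testing expansion in bounded-degree graphs. ECCC TR00-020, 2000.

[21] T. S. Jayram, D. Woodruff. Optimal bounds for Johnson–Lindenstrauss transforms and streaming problems with subconstant error. ACM Transactions on Algorithms 9, 2013.
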